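# Minimax Rates for Unbounded Density Ratio Estimation, with an Application to Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an unbounded density ratio can be estimated when it has $m>2$ finite moments and its relative density ratio satisfies a source condition of order $\iota\ge 1/2$. For this model, Liu, Fan, Shi and Guo (2026) proved a squared $\mathcal L^2$ error bound of order $n^{-\frac{2\iota}{2\iota+1}(1-4/m)}$, which gives no convergence when $m\le 4$. We prove matching upper and lower bounds for every $m>2$ and $\iota\ge1/2$, without logarithmic factors. The minimax exponent is always positive and has four regimes. It equals the exponent $2\iota/(2\iota+1)$ for bounded ratios if and only if $m\ge 4+1/\iota$. We also obtain the exact rates under an embedding condition on the kernel. The optimal estimator first locates the level sets of the ratio, and then runs a variance-weighted kernel regression whose regularization depends on the level. Used as an importance weight, it yields the rate $n_f^{-r/(2r+1)}$ for regression under covariate shift, for every $m>2$ and with fewer unlabeled data than that work requires.

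## 1 Introduction

Under covariate shift, training inputs follow a source distribution $\rho_S$, test inputs follow a target distribution $\rho_T$, and the conditional law of the output is the same in both domains. Importance weighting (Shimodaira, 2000) corrects the mismatch through the density ratio $\theta=d\rho_T/d\rho_S$. This ratio has to be learned from unlabeled data. It is largest where source observations are rarest, so unbounded ratios are hard to estimate.

Let $K$ be a measurable positive semi-definite kernel on $\mathcal X$ with $\sup_xK(x,x)\le\kappa^2$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. Every Mercer kernel on a compact metric space qualifies. Write $K_x=K(\cdot,x)$. Functions in $\mathcal H$ are bounded, so an unbounded $\theta$ cannot be modeled in $\mathcal H$ directly. Liu et al. (2026) therefore fix $\alpha\in(0,1)$ and model the relative density ratio of Yamada et al. (2013),
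$$
\phi=\frac{d\rho_T}{d\rho_R},\qquad \rho_R=(1-\alpha)\rho_S+\alpha\rho_T .
$$
They estimate $\phi$ by a spectral algorithm, truncate it, and solve for $\theta$. Suppose that $\theta$ has $m>2$ moments and that $\phi$ has smoothness $\iota\ge1/2$. With $n$ observations from each distribution, their Theorem 2 gives, at any fixed confidence level,
$$
\|\widehat\theta-\theta\|_{\rho_S}^2=O\Big(n^{-\frac{2\iota}{2\iota+1}\left(1-\frac4m\right)}\Big).\tag{1}
$$
Here $\|\cdot\|_\rho$ is the norm of $\mathcal L^2(\rho)$. The bound (1) does not tend to zero for $m\le4$, and it loses a power of $n$ for every finite $m$. It leaves open how much of this loss is unavoidable.

We answer this question under the same assumptions. Our contributions are as follows.

1. We construct an estimator with squared error $O(n^{-\Psi})$, where the exponent $\Psi$ is given in (2) below (Theorem 1). This exponent is strictly larger than that of (1) for all $\iota\ge1/2$ and all finite $m>2$.
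2. We prove that no estimator has a better worst-case rate (Theorem 2). In particular, $4+1/\iota$ moments are necessary and sufficient for unboundedness to have no effect on the rate.
3. We use the estimator for importance-weighted regression with $n_f$ labels and smoothness $r$ (Theorem 3). Liu et al. (2026) approach the rate $n_f^{-r/(2r+1)}$ when all moments of $\theta$ are finite. We attain it with any $m>2$ and a weaker requirement on $n$.

Section 2 states the assumptions, the estimators and the results. Section 3 compares them with earlier work. Section 4 contains the proofs, and the Appendix collects the concentration inequalities.

## 2 Main Results

Let $L_R$ and $L_T$ be the integral operators of $K$ with respect to $\rho_R$ and $\rho_T$. On $\mathcal H$ we have $L_R=\int K_x\otimes K_x\,d\rho_R(x)$, and likewise for $L_T$. In operator expressions, a scalar stands for that multiple of the identity. The symbol $\lesssim$ and the letter $C$ denote constants that depend only on $\alpha$, $\kappa$ and the parameters of the assumptions in force.

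### 2.1 Unbounded Density Ratio Estimation

We observe independent i.i.d. samples $\{x_i^S\}_{i=1}^n$ from $\rho_S$ and $\{x_i^T\}_{i=1}^n$ from $\rho_T$. The first two assumptions are those of Liu et al. (2026).

**Assumption 1 (Moment condition).** $\rho_T\ll\rho_S$, and $\int\theta^m\,d\rho_S\le\Xi$ for some $m\in(2,\infty)$.

**Assumption 2 (Source condition).** $\phi=L_R^\iota\varpi$ with $\iota\ge1/2$ and $\|\varpi\|_{\rho_R}\le B$.

The next condition always holds with $\gamma=1$ and $Q=\kappa^2$, so it is no restriction. Smaller values of $\gamma$ follow from the embedding property of Fischer and Steinwart (2020) and give faster rates.

**Assumption 3 (Embedding condition).** For some $\gamma\in(0,1]$ and all $\mu\in(0,1]$, we have $\|(L_R+\mu)^{-1/2}K_x\|_{\mathcal H}^2\le Q\mu^{-\gamma}$ for $\rho_R$-almost every $x$.

Put $a=\iota/\gamma\ge1/2$ and define
$$
\Psi=\Psi(a,m)=\begin{cases}
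\dfrac{2a}{2a+1}, & m\ge4+\frac1a,\\[2mm]
\dfrac{2a(m-2)}{m+4a}, & m\le4+\frac1a\ \text{ and }\ (2a-1)m\le4a,\\[2mm]
1-\dfrac1{a(m-2)}, & 4\le m\le4+\frac1a\ \text{ and }\ (2a-1)m\ge4a,\\[2mm]
\dfrac{(2a-1)(m-2)}{4a}, & m\le4\ \text{ and }\ (2a-1)m\ge4a .
\end{cases}\tag{2}
$$
The formulas agree where their ranges overlap. We now construct an estimator that attains this exponent.

**Reduction to regression.** Draw independent Bernoulli$(\alpha)$ variables $Z_1,\dots,Z_n$. Set $X_i=x_i^T$ if $Z_i=1$, and $X_i=x_i^S$ otherwise. The pairs $(X_i,Z_i)$ are i.i.d., with $X_i\sim\rho_R$ and $\mathbb E[Z_i\mid X_i]=h(X_i)$, where $h=\alpha\phi\in\mathcal H$. With $\eta=1-h$ and $c_\alpha=(1-\alpha)/\alpha$, we have
$$
\theta=c_\alpha\Big(\frac1\eta-1\Big),\qquad d\rho_S=\frac{\eta}{1-\alpha}\,d\rho_R,\qquad \operatorname{Var}(Z_i\mid X_i)\le\eta(X_i).\tag{3}
$$
Where $\theta$ is large, errors in $\eta$ are strongly amplified, but the noise is also small. The estimator exploits the second fact.

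**Tuning.** For a level $t\in(0,1]$ of $\eta$, let
$$
\mu(t)=\max\Big\{\big(t^{m-2}/n\big)^{\frac1{2\iota+\gamma}},\ n^{-\frac1{2\iota}}\Big\}.
$$
The smallest level that we resolve is
$$
t_*=n^{-\nu},\qquad \nu=\max\Big\{\frac{2a}{m+4a},\ \frac{2a-1}{4a}\Big\}.
$$
Put $\mu_*=\mu(t_*)$, $t_k=2^{-k}$ and $J=\lfloor\log_2(1/t_*)\rfloor$. From the $n$ pairs take disjoint blocks numbered $k=0,\dots,J$, of sizes
$$
N_k=\big\lfloor n/(2d_k^2)\big\rfloor,\qquad d_k=J-k+1 .
$$
These sizes sum to less than $n$. If some $N_k$ is zero, which happens only for bounded $n$, set $\widehat\theta=0$.

**Weighted fit.** Take a block of size $N$, a function $s:\mathcal X\to[t_*,1]$ and a parameter $\mu\in[\mu_*,1]$. With all sums taken over the block, let $\widehat L=\frac1N\sum_iK_{X_i}\otimes K_{X_i}$ and
$$
\widehat h_{s,\mu}=\operatorname*{arg\,min}_{g\in\mathcal H}\ \frac1N\sum_i\frac{(Z_i-g(X_i))^2}{s(X_i)}+\mu^{2\iota}\big\|(\widehat L+\mu_*)^{\frac12-\iota}g\big\|_{\mathcal H}^2.\tag{4}
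$$
The minimizer lies in the span of the $K_{X_i}$, so it can be computed from the Gram matrix. For $\iota=1/2$ it is weighted kernel ridge regression.

**The estimator** has three steps.

1. *Locate the levels.* Start from $\Omega_0=\mathcal X$ and $s_0\equiv1$. For $k=0,\dots,J-1$, compute $\widehat h_k=\widehat h_{s_k,\mu_*}$ on block $k$, and set
$$
\Omega_{k+1}=\{x\in\Omega_k:1-\widehat h_k(x)\le t_{k+1}\},\qquad
s_{k+1}=\begin{cases}t_{k+1}&\text{on }\Omega_{k+1},\\ s_k&\text{elsewhere.}\end{cases}
$$
2. *Refit at each level.* On block $J$, compute $\widehat h_{s_J,\mu(t_k)}$ for $k=0,\dots,J$. If $s_J(x)=t_k$, let $\widehat\eta(x)$ be the projection of $1-\widehat h_{s_J,\mu(t_k)}(x)$ onto $[t_k/4,\min\{2t_k,1\}]$.
3. *Invert.* Set $\widehat\theta=c_\alpha(1/\widehat\eta-1)$.

The procedure does not use $\Xi$, $B$ or $Q$.

For a confidence level $\delta\in(0,1)$, put $\ell_\delta=\log(8/\delta)$, and let $g_\delta$ be the smallest odd integer that is at least $32\ell_\delta$. Define $\widehat\theta_\delta$ as the pointwise median of $g_\delta$ independent copies of $\widehat\theta$, each computed from $\lfloor n/g_\delta\rfloor$ pairs. If $n<g_\delta$, set $\widehat\theta_\delta=0$.

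**Theorem 1 (Upper bound).** *Under Assumptions 1–3, for every $n\ge1$,*
$$
\mathbb E\|\widehat\theta-\theta\|_{\rho_S}^2\le Cn^{-\Psi},\qquad
\mathbb E\,\rho_T\big(\theta>8(\widehat\theta+c_\alpha)\big)\le Cn^{-(m-1)\nu}.\tag{5}
$$
*Moreover, with probability at least $1-\delta/4$,*
$$
\|\widehat\theta_\delta-\theta\|_{\rho_S}^2\le C\Big(\frac{\ell_\delta}n\Big)^{\Psi},\qquad
\rho_T\big(\theta>8(\widehat\theta_\delta+c_\alpha)\big)\le C\Big(\frac{\ell_\delta}n\Big)^{(m-1)\nu}.\tag{6}
$$

The second bound in each display controls the target mass on which $\theta$ is badly underestimated. It is used in Section 2.2.

For the lower bound, let $(\mathbf e_j)$ be the standard basis of $\ell^2$ and let $c_j=j^{-(1-\gamma)/(2\gamma)}$. Equip
$$
\mathcal X_\gamma=[0,1]\times\big(\{0\}\cup\{\pm c_j\mathbf e_j:j\ge1\}\big)\subset\mathbb R\times\ell^2
$$
with the linear kernel, for which $\kappa^2=2$.

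**Theorem 2 (Lower bound).** *Fix $\alpha\in(0,1)$, $m>2$, $\iota\ge1/2$ and $\gamma\in(0,1]$. There are positive constants $\Xi,B,Q,c$, depending only on these parameters, such that for every $n\ge1$,*
$$
\inf_{\widetilde\theta}\ \sup_{(\rho_S,\rho_T)}\ \mathbb E\|\widetilde\theta-\theta\|_{\rho_S}^2\ge c\,n^{-\Psi}.
$$
*The infimum is over all, possibly randomized, estimators based on the two samples. The supremum is over all pairs on $\mathcal X_\gamma$ that satisfy Assumptions 1–3.*

For $\gamma<1$, the space $\mathcal X_\gamma$ is compact and the kernel is a Mercer kernel. For $\gamma=1$, the proof uses only the compact part of $\mathcal X_1$ with $j\le3n$. Hence $n^{-\Psi}$ is also the exact worst-case rate over Mercer kernels on compact spaces.

The table compares the exponents of the squared error in the setting of Liu et al. (2026), that is, with $\gamma=1$ and $a=\iota$.

| $(\iota,m)$ | $(\frac12,3)$ | $(\frac12,4)$ | $(\frac12,6)$ | $(1,4)$ | $(1,5)$ | $(2,3)$ |
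|---|---|---|---|---|---|---|
| Exponent in (1) | negative | $0$ | $1/6$ | $0$ | $2/15$ | negative |
| Minimax exponent $\Psi$ | $1/5$ | $1/3$ | $1/2$ | $1/2$ | $2/3$ | $3/8$ |

The improvement is strict in all cases. This is clear for $m\le4$ and for $m\ge4+1/\iota$. In between, $\Psi\ge2\nu\ge(\frac{2\iota}{2\iota+1})^2$, whereas $1-4/m<1/3$. Since $4+1/a\le6$, six moments always suffice for the exponent $2a/(2a+1)$.

### 2.2 Covariate Shift Adaptation

Suppose that we also have an independent i.i.d. labeled sample $\{(x_i,y_i)\}_{i=1}^{n_f}$ with $x_i\sim\rho_S$ and regression function $f_\rho$. We adopt the two regression assumptions of Liu et al. (2026). The source condition is written as an identity in $\mathcal H$, which is how their proofs use it.

**Assumption 4 (Regression function and noise).** $f_\rho=L_T^{r-1/2}u_\rho$ with $r\ge1/2$ and $\|u_\rho\|_{\mathcal H}\le B_f$. Moreover, $\mathbb E[|y-f_\rho(x)|^l\mid x]\le\frac12l!\,G_0^{l-2}\sigma_0^2$ for all $x$ and all integers $l\ge2$.

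Let $\widehat L_T=\frac1n\sum_iK_{x_i^T}\otimes K_{x_i^T}$. For $\lambda>0$, define the weight $W=\min\{\widehat\theta_\delta+c_\alpha,\ \lambda^{-1/(m-1)}\}$ and the estimator
$$
\widehat f_\lambda=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac1{n_f}\sum_{i=1}^{n_f}W(x_i)(y_i-f(x_i))^2+\lambda^{2r}\big\|(\widehat L_T+\lambda)^{\frac12-r}f\big\|_{\mathcal H}^2 .
$$

**Theorem 3.** *Suppose that Assumptions 1–4 hold, and put*
$$
\zeta=\min\Big\{(m-1)\nu,\ \frac1{\max\{2,2r-1\}}\Big\}.
$$
*There is a constant $C$ with the following property. If*
$$
\max\big\{n_f^{-\frac1{2r+1}},\ (\ell_\delta/n)^\zeta\big\}\le\lambda\le1
\quad\text{and}\quad
n_f^{\,1-\frac m{(m-1)(2r+1)}}\ge C\log\frac{8n_f}\delta,\tag{7}
$$
*then with probability at least $1-\delta$,*
$$
\|\widehat f_\lambda-f_\rho\|_{\rho_T}\le C\lambda^r\ell_\delta,\qquad
\|\widehat f_\lambda-f_\rho\|_{\mathcal H}\le C\lambda^{r-1/2}\ell_\delta .
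$$

The second condition in (7) holds for all large $n_f$, because $m/(m-1)<2\le2r+1$.

**Corollary 1.** *Suppose that Assumptions 1–4 and the second condition in (7) hold. Let $\beta_0=1/((2r+1)\zeta)$ and assume $n\ge\ell_\delta\,n_f^{\beta_0}$. Then $\lambda=n_f^{-1/(2r+1)}$ gives, with probability at least $1-\delta$,*
$$
\|\widehat f_\lambda-f_\rho\|_{\rho_T}\le Cn_f^{-\frac r{2r+1}}\ell_\delta,\qquad
\|\widehat f_\lambda-f_\rho\|_{\mathcal H}\le Cn_f^{-\frac{r-1/2}{2r+1}}\ell_\delta .
$$
*One has $\beta_0<1+1/(2\iota)$ for every $m>2$. If $m\ge4$, then $\beta_0=\max\{2,2r-1\}/(2r+1)\le1$.*

## 3 Related Works and Discussions

### 3.1 Density Ratio Estimation

The closest work is Liu et al. (2026). The model, and the idea of recovering an unbounded $\theta$ from an estimate of $\phi$, are theirs. Their proof multiplies a global $\mathcal L^2$ bound for $\phi$ by the largest slope of the truncated inverse map. We treat each level of $\eta$ separately, which lets us use both the small mass and the small noise of the region where that slope is large.

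Other kernel analyses place the ratio, or a transform of it through a link function, in the RKHS (Kanamori et al., 2009; Gizewski et al., 2022; Zellinger et al., 2023). Liu and Guo (2026) study an RKHS-valued ratio under target shift. For unbounded ratios, Feng et al. (2024) assume Hölder smoothness of the truncated ratio. Xu et al. (2025) obtain nearly minimax rates for locally Hölder ratios with sub-exponential tails. Kitazawa (2025) gives upper and lower $L_p$ bounds for a class of Lipschitz estimators. These results concern different models. We know of no earlier matching bounds under Assumptions 1 and 2.

Several ingredients of our method are classical.

- The reduction to class probabilities goes back at least to Qin (1998).
- Iterated inverse-variance weighting is the principle of quasi-likelihood (Wedderburn, 1974).
- The penalty in (4) is an empirical form of Tikhonov regularization in Hilbert scales (Natterer, 1984).
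- Smoothing less where the unknown function, and hence the variance, is small is the idea behind the density estimator of Patschkowski and Rohde (2016).
- Confidence amplification by medians is due to Nemirovsky and Yudin (1983).

The difficulty here is that a general RKHS has no local structure. An estimate that is accurate in $\mathcal L^2$ can assign very inaccurate weights on a small set. Proposition 3 shows that these mistakes do not accumulate from one level to the next.

### 3.2 Covariate Shift Adaptation

Ma et al. (2023), Gogolashvili et al. (2023), Fan et al. (2025) and Liu and Guo (2025) analyze weighted kernel methods with an unbounded but known ratio, including the truncation of weights that we use. With an estimated ratio, Corollary 1 of Liu et al. (2026) gives the rate $n_f^{-r/(2r+1)+\varepsilon}$. It assumes that all moments are finite, and it needs $n=n_f^\beta$ with $\beta\ge1+1/(2\iota)$ to cover all $r$.

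Our Corollary 1 removes the $\varepsilon$ and needs only one moment of order greater than two. With four moments, $n$ of the order of $n_f$ is enough for every $r$. The gain comes from asking only that the weighted source covariance dominate $L_T$, rather than approximate it. Covariance domination plays a similar role for unweighted ridge regression in Ma et al. (2023) and Wang (2023).

### 3.3 Future Work

Our tuning uses $\iota$, $\gamma$ and $m$, and we do not address adaptation to them. Theorem 2 is a worst case over kernels, so particular kernels may allow faster rates. Theorem 3 concerns one regularization scheme rather than all spectral filters, and we do not claim that its requirement on $n$ is necessary.

## 4 Proofs of Main Results

We first record how the tuning is related to $\Psi$. Define
$$
v(t)=\frac1{n\mu(t)^\gamma}=\min\Big\{n^{-\frac{2a}{2a+1}}\,t^{-\frac{m-2}{2a+1}},\ n^{-\frac{2a-1}{2a}}\Big\},\qquad t_c=n^{-\frac1{2a(m-2)}}.
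$$
The first expressions in $\mu(t)$ and $v(t)$ are active for $t\ge t_c$, and the second for $t\le t_c$. Hence
$$
\mu(t)^{2\iota}=t^{m-2}v(t)\quad(t\ge t_c),\qquad \mu(t)^{2\iota-\gamma}=v(t)\quad(t\le t_c).\tag{8}
$$
The function $v$ is nonincreasing, and $t_*$ is the solution of $v(t)=t^2$. Therefore
$$
v(t)\le v(t_*)=t_*^2\qquad(t_*\le t\le1).\tag{9}
$$
For $n\ge2$, we have $t_*\ge t_c$ exactly when $(2a-1)m\le4a$.

The function $t^{m-4}v(t)$ is proportional to $t^{m-4}$ below $t_c$, and to $t^{\frac{2a}{2a+1}(m-4-1/a)}$ above $t_c$. In the four cases of (2), its maximum over $[t_*,1]$ is thus attained at $1$, $t_*$, $t_c$ and $t_*$, respectively. Substituting these points gives
$$
n^{-\Psi}=\max_{t_*\le t\le1}t^{m-4}v(t)\ \ge\ t_*^{m-2}.\tag{10}
$$

### 4.1 Proof of Theorem 1

We may assume that every $N_k\ge1$, since (5) is trivial for bounded $n$. Then $N_k\ge n/(4d_k^2)$ and $t_*/t_k\le2^{1-d_k}$. By (3) and Assumption 1,
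$$
\int\eta^{1-m}d\rho_R\lesssim1,\qquad\text{so}\qquad \rho_R(\eta<t)\lesssim t^{m-1},\qquad\int_{\eta<t}\frac{d\rho_R}\eta\lesssim t^{m-2}.\tag{11}
$$

For a function $s:\mathcal X\to[t_*,1]$, define
$$
\Delta(s)=\int_{\eta>2s}\frac{\eta}{s^2}\,d\rho_R,\qquad \Gamma(s)=\rho_R(\eta<s/4).
$$
These measure the two ways in which $s$ can misjudge the size of $\eta$. Let
$$
E_k=\{s_J=t_k,\ t_k/4\le\eta\le2t_k\}
$$
be the set of points that are correctly assigned to level $k$.

By (3), $\|\widehat\theta-\theta\|_{\rho_S}^2$ is a constant multiple of $\int(1/\widehat\eta-1/\eta)^2\eta\,d\rho_R$. On $\{\eta>2s_J\}$, the integrand is at most $16\eta/s_J^2$. On $\{\eta<s_J/4\}$, it is at most $1/\eta$, and we split this set at $\eta=t_*$ and use (11). This yields the error decomposition
$$
\|\widehat\theta-\theta\|_{\rho_S}^2\lesssim\Delta(s_J)+\frac{\Gamma(s_J)}{t_*}+t_*^{m-2}+\mathcal R,\qquad
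\mathcal R=\sum_{k=0}^J\int_{E_k}\frac{(\widehat\eta-\eta)^2}{\widehat\eta^{\,2}\eta}\,d\rho_R.\tag{12}
$$
Propositions 1 and 2 analyze a single fit. Proposition 3 then bounds $\Delta$ and $\Gamma$, and Proposition 4 bounds $\mathcal R$.

In Propositions 1 and 2, fix a block $k$, write $N=N_k$, and let $s:\mathcal X\to[t_*,1]$ be deterministic. We later apply them conditionally on the earlier blocks. Put
$$
L_s=\int\frac{K_x\otimes K_x}{s(x)}\,d\rho_R(x),\qquad
\widehat L_s=\frac1N\sum_i\frac{K_{X_i}\otimes K_{X_i}}{s(X_i)},\qquad
P=(\widehat L+\mu_*)^{2\iota-1}.
$$

**Proposition 1.** *There is an event $\mathcal G$, determined by the inputs of the block, such that $\mathbb P(\mathcal G^c)\lesssim t_*^m$ and, on $\mathcal G$,*
$$
L_s\preceq2\widehat L_s+\mu_*,\qquad\|P^{-1/2}h\|_{\mathcal H}\lesssim1 .
$$

*Proof.* Since $L_s\succeq L_R$, Assumption 3 and (9) give
$$
\big\|(L_s+\mu_*)^{-1/2}s(x)^{-1/2}K_x\big\|_{\mathcal H}^2\le\frac Q{t_*\mu_*^\gamma}=Qnt_*=:U
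$$
almost everywhere. Here $N/U\ge n^\nu/(4Q(J+1)^2)$ and $J\le\log_2n$. By Lemma 1, the first inequality fails with a probability that decays faster than any power of $n$, uniformly in $s$ and $k$.

By Assumption 2, $h=L_R^{\iota-1/2}u_0$ with $\|u_0\|_{\mathcal H}\le B$. It remains to bound $\|P^{-1/2}L_R^{\iota-1/2}\|$.

If $\iota\le1$, apply the first part with $s\equiv1$ to get $L_R\preceq2(\widehat L+\mu_*)$. The map $y\mapsto y^{2\iota-1}$ is operator monotone, so $L_R^{2\iota-1}\preceq2P$, as required.

If $\iota>1$, apply Lemma 2 with $c=\iota-1/2$ and $y=N\mu_*^{2\max\{c,1\}}$. The required bound holds with probability at least $1-2e^{-y}$. Since $\mu_*\ge n^{-1/(2\iota)}$ and $\max\{c,1\}<\iota$, the number $y$ grows at least like a positive power of $n$. ∎

The next proposition splits the error of a fit into a bias, a noise term that is small pointwise, and a noise term caused by excessive weights.

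**Proposition 2.** *For $t\in[t_*,1]$, one can write $\widehat h_{s,\mu(t)}-h=b_t+p_t+q_t$ so that the following hold. Pointwise statements are for $\rho_R$-almost every $x$.*

*(i) On $\mathcal G$, $\ \int b_t^2/s\,d\rho_R\lesssim\mu(t)^{2\iota}$ and $b_t(x)^2\lesssim\mu(t)^{2\iota-\gamma}$.*

*(ii) On $\mathcal G$, $\ \sum_{0\le l\le J:\ t_l\ge t_c}\mu(t_l)^{-2\iota}\int b_{t_l}^2/s\,d\rho_R\lesssim1$.*

*(iii) $\mathbb E\big[\mathbf 1_{\mathcal G}|p_t(x)|^m\big]\lesssim d_k^{2m}\,v(t)^{m/2}$.*

*(iv) $\mathbb E\big[\mathbf 1_{\mathcal G}\int q_t^2/s\,d\rho_R\big]\lesssim d_k^2\,v(t)\,\Delta(s)$.*

*Proof.* Write $\mu=\mu(t)$, $\tau=\mu^{2\iota}$ and $A=\widehat L_s+\tau P^{-1}$. For every $y\ge0$,
$$
y+\mu^{2\iota}(y+\mu_*)^{1-2\iota}\ge2^{1-2\iota}\mu,
$$
as one sees by separating the cases $y\ge\mu$ and $y<\mu$. Since $\widehat L_s\succeq\widehat L$, it follows that $A\succeq2^{1-2\iota}\mu$. Also $A\succeq\widehat L_s$. On $\mathcal G$, this and Assumption 3 give
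$$
L_R+\mu\preceq L_s+\mu\preceq CA,\qquad\langle K_x,A^{-1}K_x\rangle\lesssim\mu^{-\gamma}.\tag{13}
$$

Let $\varepsilon_i=Z_i-h(X_i)$. Given the inputs, these variables are independent, centered and bounded by one, with variances at most $\eta(X_i)$. Let $I=\{i:\eta(X_i)\le2s(X_i)\}$. The normal equation of (4) gives the decomposition with
$$
b_t=-\tau A^{-1}P^{-1}h,\qquad
p_t=\frac1N\sum_{i\in I}\frac{\varepsilon_iA^{-1}K_{X_i}}{s(X_i)},\qquad
q_t=\frac1N\sum_{i\notin I}\frac{\varepsilon_iA^{-1}K_{X_i}}{s(X_i)} .
$$
From now on, condition on inputs for which $\mathcal G$ holds. Note that $\int g^2/s\,d\rho_R=\langle g,L_sg\rangle$ for $g\in\mathcal H$.

(i) Put $u=P^{-1/2}h$ and $M=P^{1/2}\widehat L_sP^{1/2}$. Neither depends on $t$. Then $b_t=-\tau P^{1/2}(M+\tau)^{-1}u$, so
$$
\langle b_t,Ab_t\rangle=\tau^2\langle u,(M+\tau)^{-1}u\rangle\le\tau\|u\|_{\mathcal H}^2\lesssim\tau .
$$
Both claims follow from (13) and the inequality $b_t(x)^2\le\langle b_t,Ab_t\rangle\langle K_x,A^{-1}K_x\rangle$.

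(ii) The same bound gives $\|b_t\|_{\mathcal H}^2\lesssim\tau/\mu$. Using $L_s\preceq2\widehat L_s+\mu_*$, we obtain
$$
\tau^{-1}\langle b_t,L_sb_t\rangle\le2\big\langle u,\tau M(M+\tau)^{-2}u\big\rangle+C\mu_*/\mu .
$$
For $t_l\ge t_c$, the numbers $\mu(t_l)\ge\mu_*$ form a geometric sequence with ratio $2^{-(m-2)/(2\iota+\gamma)}$. Hence $\sum_l\mu_*/\mu(t_l)\lesssim1$. With $\tau_l=\mu(t_l)^{2\iota}$, we also have, uniformly in $y>0$,
$$
\sum_l\frac{\tau_ly}{(y+\tau_l)^2}\le\sum_l\min\Big\{\frac y{\tau_l},\frac{\tau_l}y\Big\}\lesssim1 .
$$
The spectral theorem for $M$ now gives (ii).

(iii) Write $p_t(x)=\sum_{i\in I}w_i\varepsilon_i$, where $w_i=\langle K_x,A^{-1}K_{X_i}\rangle/(Ns(X_i))$. By the definition of $I$, the variance $\sigma^2$ of this sum satisfies
$$
\sigma^2\le\frac2N\big\langle A^{-1}K_x,\widehat L_sA^{-1}K_x\big\rangle\lesssim\frac1{N\mu^\gamma}\lesssim d_k^2v(t).
$$
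By the Cauchy–Schwarz inequality, (13) and (9),
$$
\max_i|w_i|\lesssim\frac1{N\mu^\gamma t_*}\lesssim\frac{d_k^2v(t)}{t_*}\le d_k^2v(t)^{1/2}.
$$
Rosenthal's inequality (Lemma 3(a)) gives $\mathbb E|p_t(x)|^m\lesssim\sigma^m+\sigma^2\max_i|w_i|^{m-2}$, which proves (iii).

(iv) By (13), the conditional expectation of $\langle q_t,L_sq_t\rangle$ is at most
$$
\frac C{N^2}\sum_{i\notin I}\frac{\eta(X_i)}{s(X_i)^2}\langle K_{X_i},A^{-1}K_{X_i}\rangle
\lesssim\frac1{N\mu^\gamma}\cdot\frac1N\sum_{i\notin I}\frac{\eta(X_i)}{s(X_i)^2}.
$$
The last average has expectation $\Delta(s)$ over the inputs. ∎

We now show that the levels are located accurately.

**Proposition 3.** *We have $\mathbb E\Delta(s_k)\lesssim t_*^{m-2}$ for all $k\le J$, and $\mathbb E\Gamma(s_J)\lesssim t_*^{m-1}$.*

*Proof.* Write $\Delta_k=\mathbb E\Delta(s_k)$, so that $\Delta_0=0$. For $k<J$, apply Proposition 2 to block $k$ with $s=s_k$ and $t=t_*$, conditionally on the earlier blocks. Call the corresponding event $\mathcal G_k$.

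If $t_*\ge t_c$, then $\mu_*^{2\iota}=t_*^m$ by (8) and (9), and we add the bias to $q_{t_*}$. Otherwise $\mu_*^{2\iota-\gamma}=t_*^2$, and we add it to $p_{t_*}$. In both cases $\widehat h_k-h=p+q$, where
$$
\mathbb E\big[\mathbf 1_{\mathcal G_k}|p(x)|^m\big]\lesssim d_k^{2m}t_*^m,\qquad
\mathbb E\Big[\mathbf 1_{\mathcal G_k}\int_{\Omega_k}\frac{q^2}{t_k}\,d\rho_R\Big]\lesssim t_*^m+d_k^2t_*^2\Delta_k.\tag{14}
$$
Here we used that $s_k=t_k$ on $\Omega_k$.

*The bound on $\Delta$.* The functions $s_k$ and $s_{k+1}$ differ only on $\Omega_{k+1}$. Hence
$$
\Delta(s_{k+1})\le\Delta(s_k)+\frac4{t_k^2}\int_{\Omega_{k+1}\cap\{\eta>t_k\}}\eta\,d\rho_R .
$$
On the domain of integration, $1-\widehat h_k\le t_k/2<\eta/2$. Thus $|p|>\eta/4$ or $|q|>\eta/4$ there, and consequently
$$
\eta\le4^m|p|^m\eta^{1-m}+16q^2/t_k .
$$
On $\mathcal G_k$, we integrate this inequality using (11) and (14). On $\mathcal G_k^c$, which has probability $O(t_*^m)$, we bound the integral by one. Since $t_*/t_k\le2^{1-d_k}$, the result is
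$$
\Delta_{k+1}\le\big(1+Cd_k^24^{-d_k}\big)\Delta_k+Cd_k^{2m}4^{-d_k}t_*^{m-2}.
$$
The $d_k$ are distinct positive integers. Iterating the recursion therefore gives
$$
\Delta_k\le Ct_*^{m-2}\Big(\sum_{d\ge1}d^{2m}4^{-d}\Big)\exp\Big(C\sum_{d\ge1}d^24^{-d}\Big)\lesssim t_*^{m-2}.
$$

*The bound on $\Gamma$.* On $\Omega_J$, the condition $\eta<s_J/4$ implies $\eta<t_*$. By (11), this part has mass $O(t_*^{m-1})$.

On $\Omega_k\setminus\Omega_{k+1}$ with $k<J$, we have $s_J=t_k$ and $1-\widehat h_k>t_k/2$. There, $\eta<s_J/4$ forces $|p+q|>t_k/4$. The mass of these points is at most
$$
\frac{8^m}{t_k^m}\int_{\eta<t_k}|p|^m\,d\rho_R+\frac{64}{t_k}\int_{\Omega_k}\frac{q^2}{t_k}\,d\rho_R .
$$
Use this bound on $\mathcal G_k$, and bound the mass by one on $\mathcal G_k^c$. By (11), (14) and the bound on $\Delta_k$, the expected mass is at most
$$
Cd_k^{2m}t_*^m/t_k\lesssim d_k^{2m}2^{-d_k}t_*^{m-1}.
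$$
Summing over $k$ completes the proof. ∎

**Proposition 4.** $\mathbb E\mathcal R\lesssim n^{-\Psi}$.

*Proof.* Condition on blocks $0,\dots,J-1$. Apply Proposition 2 to block $J$, with $s=s_J$ and $d_J=1$. The integrand in $\mathcal R$ never exceeds $32/t_*$, so $\mathcal G^c$ contributes $O(t_*^{m-1})$.

On $E_k$, the interval used to define $\widehat\eta$ contains $\eta$, so the projection does not increase the error. Hence
$$
\mathcal R\lesssim\sum_kt_k^{-3}\int_{E_k}\big(b_{t_k}^2+p_{t_k}^2+q_{t_k}^2\big)\,d\rho_R .
$$
We bound the conditional expectations of these terms on $\mathcal G$.

First, $\mathbb E[\mathbf 1_{\mathcal G}p_{t_k}(x)^2]\lesssim v(t_k)$ by (iii). If $t_k<t_c$, then also $b_{t_k}(x)^2\lesssim v(t_k)$, by (i) and (8). By (10) and (11), these terms contribute at most a constant times
$$
\sum_kt_k^{-3}v(t_k)\rho_R(E_k)\le n^{-\Psi}\sum_kt_k^{1-m}\rho_R(E_k)\lesssim n^{-\Psi}\int\eta^{1-m}d\rho_R\lesssim n^{-\Psi}.
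$$

Second, if $t_k\ge t_c$, then $t_k^{-2}\mu(t_k)^{2\iota}=t_k^{m-4}v(t_k)\le n^{-\Psi}$. Since $s_J=t_k$ on $E_k$, part (ii) gives
$$
\sum_{t_k\ge t_c}t_k^{-3}\int_{E_k}b_{t_k}^2\,d\rho_R\le n^{-\Psi}\sum_{t_k\ge t_c}\mu(t_k)^{-2\iota}\int\frac{b_{t_k}^2}{s_J}\,d\rho_R\lesssim n^{-\Psi}.
$$

Third, by (iv) and (9), the terms with $q_{t_k}$ contribute at most
$$
C\Delta(s_J)\sum_kt_*^2/t_k^2\lesssim\Delta(s_J).
$$
Now average over the earlier blocks, and use Proposition 3 and (10). ∎

**Proof of Theorem 1.** The first bound in (5) follows from (12), Propositions 3 and 4, and (10).

Wherever $\eta\ge s_J/4$, we have $\widehat\eta\le2s_J\le8\eta$, and hence $\theta\le c_\alpha/\eta\le8(\widehat\theta+c_\alpha)$. Since $\rho_T\le\rho_R/\alpha$, the second bound in (5) follows from the bound on $\mathbb E\Gamma(s_J)$.

To prove (6), we may assume $n\ge g_\delta$, since the claim is trivial otherwise. Call a copy *good* if both of its losses in (5) are at most $16$ times the stated bounds at sample size $\lfloor n/g_\delta\rfloor$. By Markov's inequality, each copy is good with probability at least $7/8$. By Hoeffding's inequality, at least $3g_\delta/4$ copies are good, except with probability at most $e^{-g_\delta/32}\le\delta/4$.

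Suppose that this is the case, and fix $x$. At least half of the copies are at least as far from $\theta(x)$ as the median is. At least $g_\delta/4$ of those are good. Thus
$$
(\widehat\theta_\delta(x)-\theta(x))^2\le\frac4{g_\delta}\sum_{j\text{ good}}(\widehat\theta^{(j)}(x)-\theta(x))^2 .
$$
At least half of the copies are no larger than the median, so the same inequality holds for the indicator of $\{\theta>8(\widehat\theta_\delta+c_\alpha)\}$ in place of the squared error. Integrating the two inequalities proves (6). ∎

### 4.2 Proof of Theorem 2

We construct a hypercube of distributions with a common mixture $\rho_R$. Each coordinate of the feature space is shared by *bulk* points, where $\eta$ is of constant order, and *tail* points, where $\eta$ is of order $t$. The bulk points keep the corresponding eigenvalue large enough for the source condition. The tail points produce the loss.

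**Construction.** Let $t$ attain the maximum in (10). Write $\mu=\mu(t)$ and $v=v(t)$, so that $v\le t^2$ by (9). Put $N=\lfloor n\mu^{2\iota}\rfloor\ge1$. Since $n\mu^{2\iota+\gamma}=\max\{t^{m-2},n^{-1/(2a)}\}$, we have
$$
t^{m-2}/2\le N\mu^\gamma\le1.\tag{15}
$$
Let $I$ consist of the $N$ integers that follow $\lceil\mu^{-\gamma}\rceil$. Each $j\in I$ satisfies $\mu^{-\gamma}\le j\le3\mu^{-\gamma}\le3n$. Hence $c_j^2\asymp\mu^{1-\gamma}$.

Put $c'=\min\{\alpha,1-\alpha\}/4$ and $\pi=c't^{m-1}$. Define $\bar\eta$ by
$$
(1-\pi)\bar\eta+\pi c't=1-\alpha .
$$
Then $0\le\bar\eta-(1-\alpha)\le2c'$. Let $\rho_R$ assign

- mass $\mu^\gamma/4$ to each bulk point $(1-\bar\eta,\pm c_j\mathbf e_j)$, $j\in I$;
- mass $\pi/(2N)$ to each tail point $(1-c't,\pm c_j\mathbf e_j)$, $j\in I$;
- the remaining mass, which is positive by (15), to $(1-\bar\eta,0)$.

By (15), $\pi/N\le2c't\mu^\gamma$. The four points with index $j$ therefore have total mass $w\in[\mu^\gamma/2,\mu^\gamma]$.

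Write $x_0,x_1,\dots$ for the coordinates of $x$. Let $\epsilon=c''\sqrt v$, where $c''\in(0,c'/2]$ is chosen below. For $\omega\in\{\pm1\}^I$, define
$$
h_\omega(x)=x_0+\epsilon\sum_{j\in I}\omega_j\frac{x_j}{c_j},\qquad
d\rho_T^\omega=\frac{h_\omega}\alpha\,d\rho_R,\qquad
d\rho_S^\omega=\frac{1-h_\omega}{1-\alpha}\,d\rho_R .
$$
At the tail points, $1-h_\omega\in[c't/2,3c't/2]$. At the other support points, $h_\omega\in[c',1-c']$. By sign symmetry, $\int h_\omega\,d\rho_R=\int x_0\,d\rho_R=\alpha$. Thus $\rho_S^\omega$ and $\rho_T^\omega$ are equivalent probability measures, their mixture is $\rho_R$, and $\phi_\omega=h_\omega/\alpha$.

**The assumptions hold.** By (3),
$$
\int\theta_\omega^m\,d\rho_S^\omega\lesssim\int(1-h_\omega)^{1-m}d\rho_R\lesssim1+\pi t^{1-m}\lesssim1,
$$
which is Assumption 1.

By sign symmetry, the coordinate functions are orthogonal eigenfunctions of $L_R$. Their eigenvalues are
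$$
\Lambda_0=\|x_0\|_{\rho_R}^2\ge\alpha^2,\qquad \Lambda_j=\|x_j\|_{\rho_R}^2=c_j^2w\asymp\mu\quad(j\in I).
$$
Hence $\phi_\omega=L_R^\iota\varpi_\omega$, where
$$
\alpha^2\|\varpi_\omega\|_{\rho_R}^2=\Lambda_0^{1-2\iota}+\epsilon^2w\sum_{j\in I}\Lambda_j^{-2\iota}\lesssim1+v\mu^\gamma N\mu^{-2\iota}=1+\frac N{n\mu^{2\iota}}\le2 .
$$
This is Assumption 2.

For $u\in(0,1]$ and a support point $x$ with index $j$,
$$
\|(L_R+u)^{-1/2}K_x\|_{\mathcal H}^2\le\alpha^{-2}+\frac{c_j^2}{\Lambda_j+u}\le\alpha^{-2}+c_j^2\Lambda_j^{\gamma-1}u^{-\gamma}\lesssim u^{-\gamma}.
$$
At the remaining support point, the second term is absent. This is Assumption 3. None of these constants depends on $n$ or $c''$.

**Testing.** Suppose that $\omega$ and $\omega'$ differ in one coordinate. Bound each Kullback–Leibler divergence by the $\chi^2$ divergence. The divergence between the two laws of the full data is then at most
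$$
Cn\epsilon^2\Big(\mu^\gamma+\frac\pi{Nt}\Big)\lesssim(c'')^2\,nv\mu^\gamma=(c'')^2 .
$$
Choose the constant $c''$ so that this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every test between $\omega$ and $\omega'$ therefore has average error probability at least $1/4$.

Consider the tail point $(1-c't,c_j\mathbf e_j)$. Its source mass is $\gtrsim t\pi/N\asymp t^m/N$ for every $\omega$. The value of $\theta_\omega$ there depends only on $\omega_j$, and its two possible values differ by
$$
\frac{2c_\alpha\epsilon}{(c't)^2-\epsilon^2}\gtrsim\frac{\sqrt v}{t^2}.
$$
We conclude by Assouad's argument. Round $\widetilde\theta$ at this point to the nearer of the two values, which gives a test for $\omega_j$. For uniformly random $\omega$, this test errs with probability at least $1/4$. When it errs, $\widetilde\theta$ is off by at least half the difference. Summing over $j\in I$ gives
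$$
\max_\omega\mathbb E_\omega\|\widetilde\theta-\theta_\omega\|_{\rho_S^\omega}^2\gtrsim N\cdot\frac{t^m}N\cdot\frac v{t^4}=t^{m-4}v=n^{-\Psi}.\qquad∎
$$

**Remark.** For $\gamma=1$, one may instead take $c_j=1/\log(ej)$ and multiply $\epsilon$ by $c_{3n}^{2\iota}$. Then $\Lambda_j\ge c_{3n}^2\mu/2$, and the same proof gives the lower bound $c\,n^{-\Psi}(\log(3en))^{-4\iota}$. So the exponent $\Psi$ is also exact for a single Mercer kernel on a fixed compact space.

### 4.3 Proof of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Put $D=\lambda^{-1/(m-1)}$ and
$$
L_W=\int W(x)\,K_x\otimes K_x\,d\rho_S(x),\qquad
\widehat L_W=\frac1{n_f}\sum_iW(x_i)\,K_{x_i}\otimes K_{x_i}.
$$
Let $P=(\widehat L_T+\lambda)^{2r-1}$ and $A=\widehat L_W+\lambda^{2r}P^{-1}$. The normal equation gives
$$
\widehat f_\lambda-f_\rho=A^{-1}\xi-\lambda^{2r}A^{-1}P^{-1}f_\rho,\qquad
\xi=\frac1{n_f}\sum_iW(x_i)(y_i-f_\rho(x_i))K_{x_i}.
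$$
Since $A\succeq\lambda^{2r}P^{-1}$, it follows that
$$
\|A^{1/2}(\widehat f_\lambda-f_\rho)\|_{\mathcal H}\le\|A^{-1/2}\|\,\|\xi\|_{\mathcal H}+\lambda^r\|P^{-1/2}f_\rho\|_{\mathcal H}.\tag{16}
$$
We use four events, each of which fails with probability at most $\delta/4$. Note that (7) implies $\ell_\delta\le n$.

(a) On the event (6), we have $\|W\|_{\rho_S}\lesssim1$. Also $\rho_T(\theta>D)\le\Xi D^{1-m}=\Xi\lambda$, so (6) and (7) give $\rho_T(\theta>8W)\lesssim\lambda$. Splitting the integral that defines $L_T$ along this set yields
$$
L_T\preceq8L_W+C\lambda .
$$

(b) By (7), $\sqrt{\ell_\delta/n}\le\lambda^{\max\{1,r-1/2\}}$. Lemma 2 with $y=\ell_\delta$ and $c=r-1/2$ then gives
$$
\|\widehat L_T-L_T\|\lesssim\lambda,\qquad\|P^{-1/2}f_\rho\|_{\mathcal H}\lesssim1 .
$$

(c) Condition on $W$. Apply Lemma 1 to the vectors $W(x_i)^{1/2}K_{x_i}$, with
$$
U=\kappa^2n_f^{\frac m{(m-1)(2r+1)}}\ge\kappa^2D/\lambda .
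$$
By the second condition in (7), $L_W\preceq2\widehat L_W+\lambda$ with probability at least $1-\delta/4$.

(d) Again condition on $W$. Lemma 3(b) applies to the summands of $\xi$, with $G=\kappa DG_0$ and $\sigma=\kappa\sigma_0\|W\|_{\rho_S}$. Since $D\le\lambda^{-1}\le n_f^{1/2}$, together with (a) it gives $\|\xi\|_{\mathcal H}\lesssim n_f^{-1/2}\ell_\delta$.

On the intersection of these events, there is a constant $C_1\ge1$ such that both $L_T$ and $\widehat L_T$ are dominated by $16\widehat L_W+C_1\lambda$. With $C_2=2C_1(2C_1+1)^{2r-1}$, every $y\ge0$ satisfies
$$
2C_1\lambda\le y+C_2\lambda^{2r}(y+\lambda)^{1-2r}.
$$
Applying this to $\widehat L_T$ gives
$$
2C_1\lambda\preceq\widehat L_T+C_2\lambda^{2r}P^{-1}\preceq C_1\lambda+\max\{16,C_2\}A .
$$
Hence $\lambda\preceq CA$, and then $L_T+\lambda\preceq CA$. By (16),
$$
\|(L_T+\lambda)^{1/2}(\widehat f_\lambda-f_\rho)\|_{\mathcal H}\lesssim(\lambda n_f)^{-1/2}\ell_\delta+\lambda^r\lesssim\lambda^r\ell_\delta,
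$$
where the last step uses $\lambda\ge n_f^{-1/(2r+1)}$. The square of the left side equals $\|\widehat f_\lambda-f_\rho\|_{\rho_T}^2+\lambda\|\widehat f_\lambda-f_\rho\|_{\mathcal H}^2$. This proves both bounds. ∎

**Proof of Corollary 1.** The condition on $n$ says that $(\ell_\delta/n)^\zeta\le n_f^{-1/(2r+1)}$, so Theorem 3 applies.

Next, $(m-1)\nu\ge2a(m-1)/(m+4a)$, and the right side is strictly increasing in both $a$ and $m$. For $m>2$, it exceeds $\iota/(2\iota+1)$. Since $2r+1\ge\max\{2,2r-1\}$, this gives $\beta_0<1+1/(2\iota)$. For $m\ge4$, it is at least $1/2$, so $\zeta=1/\max\{2,2r-1\}$. ∎

## Appendix

**Lemma 1.** *Let $\psi_1,\dots,\psi_N$ be bounded i.i.d. vectors in a separable Hilbert space. Put $\Lambda=\mathbb E\,\psi_1\otimes\psi_1$ and $\widehat\Lambda=\frac1N\sum_i\psi_i\otimes\psi_i$. Suppose that $\mu>0$ and that $\|(\Lambda+\mu)^{-1/2}\psi_1\|^2\le U$ almost surely. Then $\Lambda\preceq2\widehat\Lambda+\mu$ with probability at least $1-4(U+1)e^{-N/(18U)}$.*

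*Proof.* We use Theorem 7.7.1 of Tropp (2015). It concerns independent centered symmetric matrices $Y_i$ with $\lambda_{\max}(Y_i)\le U$ and $\sum_i\mathbb EY_i^2\preceq V$. For $z\ge\|V\|^{1/2}+U/3$, it states that
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge z\Big)\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{z^2/2}{\|V\|+Uz/3}\Big).
$$

We may assume $N\ge18U$, since the lemma is trivial otherwise. Let $\chi_i$ be the projection of $(\Lambda+\mu)^{-1/2}\psi_i$ onto a fixed finite-dimensional subspace. Put $\Sigma=\mathbb E\,\chi_1\otimes\chi_1$ and $Y_i=\Sigma-\chi_i\otimes\chi_i$. Take $V=NU(\Sigma+\Pi)$, where $\Pi$ is any rank-one orthogonal projection.

We have $\Sigma\preceq1$ and $\operatorname{Tr}\Sigma\le U$. Hence $NU\le\|V\|\le2NU$ and $\operatorname{Tr}V/\|V\|\le U+1$. The choice $z=N/2$ is admissible, and it gives $\frac1N\sum_iY_i\preceq\frac12$ with the stated probability.

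Now let the subspaces increase to a dense subspace. The failure events increase, so with the same probability
$$
(\Lambda+\mu)^{-1/2}(\Lambda-\widehat\Lambda)(\Lambda+\mu)^{-1/2}\preceq\tfrac12 .
$$
This is the claim. ∎

**Lemma 2.** *Let $L=\mathbb E\,K_X\otimes K_X$, and let $\widehat L$ be its empirical version from $N$ i.i.d. points. Let $c\ge0$ and $\mu,y>0$. With probability at least $1-2e^{-y}$,*
$$
\|L-\widehat L\|_{\rm HS}\le\kappa^2\sqrt{\frac{8y}N},\qquad
\|(\widehat L+\mu)^{-c}L^c\|\le1+C_{c,\kappa}\Big(\frac y{N\mu^{2\max\{c,1\}}}\Big)^{\min\{c,1\}/2}.
$$

*Proof.* By Theorem 3.5 of Pinelis (1994), the mean of $N$ independent centered Hilbert space vectors of norm at most $M$ has norm at most $M\sqrt{2y/N}$ with probability at least $1-2e^{-y}$. Taking $M=2\kappa^2$ in the space of Hilbert–Schmidt operators gives the first bound.

The second bound is trivial for $c=0$. For $c>0$, we have
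$$
\|(\widehat L+\mu)^{-c}L^c\|\le1+\mu^{-c}\|L^c-\widehat L^c\|.
$$
If $c\le1$, operator monotonicity and subadditivity of $z\mapsto z^c$ give $\|L^c-\widehat L^c\|\le\|L-\widehat L\|^c$. If $c>1$, this function is $c\kappa^{2c-2}$-Lipschitz on $[0,\kappa^2]$. Expanding in eigenbases of the two operators then gives $\|L^c-\widehat L^c\|_{\rm HS}\le c\kappa^{2c-2}\|L-\widehat L\|_{\rm HS}$. In both cases, the first bound implies the second. ∎

**Lemma 3.**

*(a) (Rosenthal, 1970.) For independent centered real random variables $Y_i$ and $m\ge2$,*
$$
\mathbb E\Big|\sum_iY_i\Big|^m\le C_m\Big\{\Big(\sum_i\mathbb EY_i^2\Big)^{m/2}+\sum_i\mathbb E|Y_i|^m\Big\}.
$$

*(b) (Fischer and Steinwart, 2020, Theorem 26.) Let $\xi_1,\dots,\xi_N$ be i.i.d. centered vectors in a separable Hilbert space, with $\mathbb E\|\xi_1\|^l\le\frac12l!\,\sigma^2G^{l-2}$ for all integers $l\ge2$. For $y\ge1$, with probability at least $1-2e^{-y}$,*
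$$
\Big\|\frac1N\sum_i\xi_i\Big\|^2\le\frac{32y^2}N\Big(\sigma^2+\frac{G^2}N\Big).
$$

## References

- Fan, J., Guo, Z.-C. and Shi, L. (2025). Spectral algorithms under covariate shift. arXiv:2504.12625.
- Feng, X., He, X., Jiao, Y., Kang, L. and Wang, C. (2024). Deep nonparametric quantile regression under covariate shift. *J. Mach. Learn. Res.* 25.
- Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* 21.
- Gizewski, E. R. et al. (2022). On a regularization of unsupervised domain adaptation in RKHS. *Appl. Comput. Harmon. Anal.* 57.
- Gogolashvili, D., Zecchin, M., Kanagawa, M., Kountouris, M. and Filippone, M. (2023). When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020.
- Kanamori, T., Hido, S. and Sugiyama, M. (2009). A least-squares approach to direct importance estimation. *J. Mach. Learn. Res.* 10.
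- Kitazawa, Y. (2025). Bounds on $L_p$ errors in density ratio estimation via $f$-divergence loss functions. *ICLR*.
- Liu, R.-R., Fan, J., Shi, L. and Guo, Z.-C. (2026). Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725.
- Liu, R.-R. and Guo, Z.-C. (2025). Spectral algorithms in misspecified regression: convergence under covariate shift. arXiv:2509.05106.
- Liu, R.-R. and Guo, Z.-C. (2026). Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.
- Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51.
- Natterer, F. (1984). Error bounds for Tikhonov regularization in Hilbert scales. *Appl. Anal.* 18.
- Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
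- Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* 44.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85.
- Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8.
- Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* 90.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Wang, K. (2023). Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.
- Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* 61.
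- Xu, S., Yu, Z. and Huang, J. (2025). Estimating unbounded density ratios: applications in error control under covariate shift. arXiv:2504.01031.
- Yamada, M., Suzuki, T., Kanamori, T., Hachiya, H. and Sugiyama, M. (2013). Relative density-ratio estimation for robust distribution comparison. *Neural Comput.* 25.
- Zellinger, W., Kindermann, S. and Pereverzyev, S. V. (2023). Adaptive learning of density ratios in RKHS. *J. Mach. Learn. Res.* 24.
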